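\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\reg}{reg}

\title{Multi-player stopping games with delayed observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study non-zero-sum stopping games in discrete time with infinite horizon, finitely many players and a common filtration. Each player stops at most once, the payoffs depend on all the stopping dates, and every stop becomes known to the other players after the same finite delay $d$. Suppose that the filtration is conditionally atomless, as in the binomial model, and that the payoffs are dominated by an integrable random variable. We prove that an $\eps$-Nash equilibrium in behavior strategies exists for every $\eps>0$, for any number of players and any $d$. For $d\geq2$ and at least two players, the condition on the filtration is also necessary: on every other filtered space, some game with bounded payoffs has no $\eps$-equilibrium for small $\eps$.
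\end{abstract}
\maketitle

\section{Introduction}

In a Dynkin game \cite{Dynkin} the first stop ends the play. Zhou \cite{Z1} studied two-player games whose payoffs depend on both stopping dates, so that the player who stops second reacts to the other; see also \cite{BZ,Z2,Z3}. On a finite horizon he found a mixed equilibrium when the players move simultaneously, and a pure one when they move in turn. These two protocols differ only in how soon a stop can be answered. In both, every stop is known by the next date. But a firm that enters a market, or an investor who exercises an option, may be noticed later than that. Such a delay is irrelevant in a Dynkin game, and it matters as soon as the play goes on after the first stop.

A game with delayed observation has in general no proper subgames. Zero-sum games of this kind go back to Scarf and Shapley \cite{Scarf}, and their determinacy was proved by Shmaya \cite{Shmaya}; see also \cite{AL}. The closest non-zero-sum results on an infinite horizon assume that there is no such delay. Shmaya and Solan \cite{SS} obtain $\eps$-equilibria in two-player Dynkin games. Simon, Solan and Tomkowicz \cite{SST} obtain them in multi-player Dynkin games with a conditionally atomless filtration. A preprint of Yin \cite{Yin} obtains them in multi-player games with finitely many actions, countably many states, bounded Borel payoffs and perfect monitoring.

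We consider $N$ players on an infinite horizon, with a common filtration. Each player stops at most once, and all stops are observed after $d<\infty$ periods. The payoffs are arbitrary functions of all the stopping dates, dominated by an integrable random variable. Our main result, Theorem \ref{t1}, is that \emph{$\eps$-Nash equilibria exist for all $N$, $d$ and $\eps>0$ if the filtration is conditionally atomless}. Informally, this condition says that new information never stops arriving. Theorem \ref{t2} shows that for $N\geq2$ and $d\geq2$ the condition is necessary. Together, the two theorems identify the filtrations on which these games always have approximate equilibria.

The proof of Theorem \ref{t1} has three parts. For each history, we select a continuation of least regret among those for which the players are willing to wait. We then solve a finite game in which these continuations start at a hidden random deadline. By minimality, a continuation with large regret is rarely reached. Finally, the deadline is generated from the filtration, at times when almost nobody stops.

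Several ingredients come from earlier work. Fixing the reactions to a stop in advance is the device of \cite{Z1}. Combining lotteries with solo stops of small probability is inspired by Solan and Solan \cite{Sol}. Drawing lotteries from the filtration is the idea of \cite{SST}, and the finite approximation of the filtration follows \cite{SS}.

Section 2 proves the existence theorem, and Section 3 proves the converse. Section 4 compares the results with the case without delay.

\section{Stopping games where information keeps arriving}

This section sets up the game and proves Theorem \ref{t1}.

Let $\N=\{0,1,\dotsc\}$, and let $(\Omega,\cF,(\cF_s)_{s\in\N},\PP)$ be a complete filtered probability space with $\cF=\bigvee_s\cF_s$. Write $\E_s$ and $\PP_s$ for conditioning on $\cF_s$. An \emph{outcome} is a vector $t\in(\N\cup\{\infty\})^N$ of stopping dates. Its payoff $U(t)=(U^1(t),\dotsc,U^N(t))$ is $\cF$-measurable, and we assume that
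\begin{equation}\label{int}
\E\big[\sup\nolimits_t|U(t)|\big]<\infty .
\end{equation}
Let $t|s$ be obtained from $t$ by replacing all entries $\geq s$ by $\infty$. Such vectors are the \emph{histories at date $s$}, and $\varnothing$ is the history with no stop. Player $i$ is \emph{active} in $h$ if $h_i=\infty$, and $m(h)$ is the number of active players.

Fix an integer $d\geq1$. At date $s$, a player who has not stopped knows $\cF_s$ and the \emph{observation} $t|(s-d+1)$, which lists the stops made at dates $\leq s-d$.

\begin{definition}
A strategy $\beta^i$ of player $i$ gives, for each date $s$ and observation $o$, an $\cF_s$-measurable probability $\beta^i_s(o)$ of stopping at $s$ if she has not stopped before. The players randomize privately and independently.
\end{definition}

Given $\omega$, a profile $\beta$ and a history $h$ at date $s$ determine the law of the outcome of the \emph{play started at $s$ from $h$}. Let $u^i(\beta)=\E[U^i(t)]$ for the play started at $0$ from $\varnothing$.

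\begin{definition}
A profile $\beta$ is an $\eps$-equilibrium if $u^i(\tilde\beta^i,\beta^{-i})\leq u^i(\beta)+\eps$ for all $i$ and $\tilde\beta^i$.
\end{definition}

\begin{definition}[\cite{SST}]\label{ca}
The filtration is conditionally atomless if, for all $s\in\N$ and $A\in\cF$, there is an event $B\subset A$ with $0<\PP_s(B)<\PP_s(A)$ a.s.\ on $\{\PP_s(A)>0\}$.
\end{definition}

We use the following consequence, due to Delbaen \cite[Lemma 2.10]{SST}: for each $s$ there is an $\cF$-measurable uniform random variable independent of $\cF_s$.

\begin{theorem}\label{t1}
Let the filtration be conditionally atomless and let \eqref{int} hold. For all $N\geq1$, $d\geq1$ and $\eps>0$, the game has an $\eps$-equilibrium.
\end{theorem}

\begin{remark}
The existence of these uniform variables also implies Definition \ref{ca}: split $A$ at the conditional median of the variable. So Theorem \ref{t1} covers the binomial model. It also covers an arbitrary filtration once one public fair coin toss per date is added.
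\end{remark}

By truncating and rescaling, we may assume that $U$ takes values in $[0,1]^N$. We argue by induction on $N$, so the theorem is available for fewer players; with no players there is nothing to prove. Fix $0<\eps_0<\dotsb<\eps_N\leq1$, with $\eps_N$ as small as we like, such that
\begin{equation}\label{eta}
\eta_m:=3\sum_{m'<m}\eps_{m'}\leq\eps_m^2/40,\qquad m=0,\dotsc,N.
\end{equation}
We will construct a $4\eps_N$-equilibrium.

\subsection{Continuation games and lotteries}

A \emph{start} is a pair $(h,s)$ in which all stops of $h$ are at dates $\leq s-d$. For the play started at $s$ from $h$, let $W^i_s(h;\beta)=\E_s[U^i(t)]$. Let $V^i_s(h;\beta)$ be the essential supremum of this quantity over the strategies of player $i$. Thus $V^i=W^i$ if $i$ is not active. Inequalities between vectors are coordinatewise. We put
\[
\reg(v,w)=\max_i(v^i-w^i),
\]
and call $\reg(V_s,W_s)$ the \emph{regret} of $\beta$ at $(h,s)$. We write $h_{iu}$ for $h$ with a stop of $i$ at date $u$ added. A profile is \emph{idle at $h$} on a set of dates if $\beta^j_u(h)=0$ for all active $j$ and all $u$ in that set.

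We use two ways of combining profiles.

\emph{Patching.} From date $s$ on, one may use different profiles on the cells of a countable $\cF_s$-measurable partition. The values $V_s$ and $W_s$ are then computed cell by cell. In particular, $\beta$ is an $\eps$-equilibrium if and only if $\E[V^i_0(\varnothing;\beta)-W^i_0(\varnothing;\beta)]\leq\eps$ for all $i$.

\emph{Grafting.} Let $(h,a-d)$ be a start. Let $\beta$ be idle at $h$ on $[a-d,a+d)$, and let $\beta'$ be idle at $h$ on $[a,a+d)$. To graft $\beta'$ at $(h,a)$ is to follow $\beta'$ from date $a$ on if $t|a=h$, and to follow $\beta$ otherwise. This is a legitimate profile. Indeed, a player who cannot yet tell whether $t|a=h$ observes $h$, and both profiles then tell her to wait. Moreover, a lone deviator who has not stopped and observes $h$ at date $a$ knows that $t|a=h$. Hence $V$ and $W$ at earlier starts can be computed by ending the play at $(h,a)$, with payoffs $V_a(h;\beta')$ and $W_a(h;\beta')$ respectively.

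A lottery drawn from the filtration is revealed gradually, and a player could stop after learning part of it. The next lemma shows that this can be made harmless.

\begin{lemma}\label{mix}
Given $a$, $M$ and $\delta>0$, the following holds for all large $b$. If $(h,a)$ is a start and $\beta_1,\dotsc,\beta_M$ are idle at $h$ on $[a,b+d)$, then there is a profile $\beta$, idle at $h$ on $[a,b+d)$, with
\[
V_a(h;\beta)\leq\frac1M\sum_jV_a(h;\beta_j)+e,\qquad W_a(h;\beta)\geq\frac1M\sum_jW_a(h;\beta_j)-e,
\]
where $e\geq0$ and $\E e\leq\delta$.
\end{lemma}

\begin{proof}
Fix $L$. By approximating the uniform variables, choose $a=a_0<\dotsb<a_L$ so that for each $l$ there is an $\cF_{a_l}$-measurable partition $(C^l_j)_{j\leq M}$ with
\[
\sum_j\E\big|\PP_{a_{l-1}}(C^l_j)-1/M\big|\leq\delta/2 .
\]
Let $b\geq a_L$. By idleness, the processes $V^i_u(h;\beta_j)$ and $1-W^i_u(h;\beta_j)$, $a\leq u\leq b$, are supermartingales with values in $[0,1]$. Any such supermartingale $Y$ satisfies
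\[
\sum_{l\leq L}\E\max_{a_{l-1}\leq u\leq a_l}|Y_u-Y_{a_{l-1}}|\leq6\sqrt L .
\]
Indeed, its compensator has mean at most $1$ and second moment at most $2$, and Doob's inequality and Cauchy--Schwarz bound the martingale part. Take $L$ large in terms of $N$, $M$ and $\delta$. Then for some $l$, the $l$-th maxima of our $2NM$ processes have total expectation at most $\delta/2$. Put $C_j=C^l_j$.

Let $Y^1,\dotsc,Y^M$ be among these processes, and let $\tau\in[a,b]$ be a stopping time. Then
\begin{equation}\label{sm}
\E_a\sum_j1_{C_j}Y^j_\tau\leq\frac1M\sum_jY^j_a+e ,
\end{equation}
where $e$ is the $\cF_a$-conditional expectation of the sum of those maxima and of $\sum_j|\PP_{a_{l-1}}(C_j)-1/M|$. To see this, first replace $\tau$ by $\tau\wedge a_l$, using optional sampling. Then replace it by $\tau\wedge a_{l-1}$ and $1_{C_j}$ by $1/M$, and use optional sampling again.

Let $\beta$ be idle at $h$ on $[a,b+d)$. If $t|b=h$, it follows $\beta_j$ on $C_j$. If player $i$ is the first to stop, alone and at a date $u<b$, then from $u+d$ on it follows a profile $\beta_j$ that minimizes $\E_uW^i_{u+d}(h_{iu};\beta_j)$. Such a stop is worth at most $\min_jV^i_u(h;\beta_j)$ to her. So a deviation that stops at $\tau$ yields at most $\E_a\sum_j1_{C_j}V^i_{\tau\wedge b}(h;\beta_j)$. Also $W_a(h;\beta)=\E_a\sum_j1_{C_j}W_b(h;\beta_j)$. Now apply \eqref{sm}.
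\end{proof}

\subsection{Continuations worth waiting for}

Fix a history $h$ and write $\eps=\eps_{m(h)}$. All dates below are late enough to form a start with $h$.

Let $i$ be active. The game started at $u+d$ from $h_{iu}$ has fewer than $N$ active players. By induction and patching, it has profiles with regret at most $\eps$ a.s. Patching again, we can choose one of them, $\gamma_{iu}$, that is nearly the worst for $i$. That is, for every profile $\beta$,
\begin{equation}\label{worst}
W^i_{u+d}(h_{iu};\gamma_{iu})\leq W^i_{u+d}(h_{iu};\beta)+2^{-u}
\end{equation}
on the event where $\beta$ has regret at most $\eps$ at $(h_{iu},u+d)$. Put
\[
x^i_u=\E_uW^i_{u+d}(h_{iu};\gamma_{iu}),\qquad \ell^i=\ell^i_h=\limsup_ux^i_u,\qquad \bar x^i_a=\sup_{u\geq a}x^i_u .
\]
For inactive players these quantities are $0$.

For rational vectors $v,w$, let $G_a(v,w)\in\cF_a$ be the essential union of the events
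\[
\{V_a(h;\beta)\leq v,\ W_a(h;\beta)\geq w\}
\]
over all $\beta$ idle at $h$ on $[a,a+d)$. By patching, one such profile works on all of $G_a(v,w)$. Let $\cZ(\omega)$ be the set of $(v,w)\in[0,1]^{2N}$ such that $v\geq\ell(\omega)$ and
\[
\omega\in\limsup_aG_a(v',w')\quad\text{for all rational }v'>v,\ w'<w .
\]
The inequalities are strict in every coordinate. The set $\cZ(\omega)$ is compact, its graph is measurable, and its points satisfy $w\leq v$.

For rational $v,w$ and a date $b$, we define a \emph{waiting profile}. Let $\sigma$ be the first $u\geq b+d$ at which $G_u(v,w)$ occurs. The profile is idle at $h$ before $\sigma$, and it answers a stop of $i$ at $u<\sigma$ by $\gamma_{iu}$. If nobody stops before $\sigma$, it follows the profile attached to $G_\sigma(v,w)$. With $A=\{\ell\leq v\}\cap\limsup_uG_u(v,w)$, it satisfies
\begin{equation}\label{wait}
V_a\leq\E_a\big[(\bar x_a\vee v)1_A+1_{A^c}\big],\qquad W_a\geq\E_a[w1_A],\qquad a\leq b .
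\end{equation}
The right-hand sides do not depend on $b$. By martingale convergence they tend to $v$ and $w$ a.s.\ on $A$.

\begin{lemma}\label{Z}
Almost surely, the following hold.
\begin{enumerate}
\item $\cZ$ is convex and contains $(\ell\vee U(h),U(h))$.
\item Let $i$ be active and let $(v,w)\in\cZ$, with $v^j\geq\ell^j+\eps/2$ for all active $j\neq i$. Put $\alpha=\eps/4$. Then there is $(v_\circ,w_\circ)$ with $\reg(v_\circ,w_\circ)\leq\eps$ and $w^i_\circ=\ell^i$ such that $(\tilde v,\tilde w)\in\cZ$, where
\[
\tilde w=\alpha w_\circ+(1-\alpha)w,\qquad\tilde v^i=v^i,\qquad\tilde v^j=\alpha v^j_\circ+(1-\alpha)v^j\quad(j\neq i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Apply Lemma \ref{mix}, with $M=2$ and $\delta=2^{-a}$, to two waiting profiles. The errors tend to $0$ a.s., so \eqref{wait} shows that $\cZ$ is closed under midpoints. Next, consider the profile that is idle at $h$ forever and answers stops by the $\gamma_{iu}$. It has $V_a\leq\E_a[\bar x_a\vee U(h)]$ and $W_a=\E_aU(h)$.

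(2) Let $(v_\circ,w_\circ)$ be a limit point of
\[
y_u=\big(\E_uV_{u+d}(h_{iu};\gamma_{iu}),\ \E_uW_{u+d}(h_{iu};\gamma_{iu})\big)
\]
along which $x^i_u\to\ell^i$. Note that $\tilde v\geq\ell$.

Fix rational vectors $v',w',v'',w''$. Let $\nu$ be the first $u\geq a+d$ at which the first component of $y_u$ is $\leq v''$ and the second is $\geq w''$. Take the waiting profile for $(v',w')$, with $\sigma$ now the first $u\geq\nu+d$ at which $G_u(v',w')$ occurs. Change it by letting $i$ stop at $\nu$ with probability $\alpha$. We let $a\to\infty$ on the event where $\ell\leq v'$ and $\nu,\sigma$ are finite for every $a$. The conditional probability of its complement tends to $0$ there.

We have $\liminf W_a\geq\alpha w''+(1-\alpha)w'$. Player $i$ faces the waiting profile, so $\limsup V^i_a\leq v'^i$. For an inactive $j$, $\limsup V^j_a\leq\alpha v''^j+(1-\alpha)v'^j$.

Now let an active $j\neq i$ stop at $\tau$ as long as she observes $h$. If $i$'s coin tells her not to stop, then $j$ faces the waiting profile. Otherwise $j$ expects at most $\E_a[1_{\{\tau<\sigma\}}+V^j_{\nu+d}(h_{i\nu};\gamma_{i\nu})]$. Adding the two cases gives
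\[
\limsup V^j_a\leq\alpha v''^j+\max\big\{\alpha+(1-\alpha)\ell^j,\ (1-\alpha)v'^j\big\}.
\]
These bounds hold a.s.\ for all rational choices at once. Let $v'\downarrow v$, $w'\uparrow w$, $v''\downarrow v_\circ$ and $w''\uparrow w_\circ$. Since $\alpha/(1-\alpha)\leq\eps/2$, the maximum is its second term, and the claim follows.
\end{proof}

\begin{proposition}\label{tail}
There are $\cF$-measurable $v_h,w_h\in[0,1]^N$, with $g_h:=\reg(v_h,w_h)\in[0,1]$, that have the following properties.
\begin{enumerate}
\item[(a)] On $\{g_h>2\eps\}$, we have $v^i_h<\ell^i_h+\eps/2$ for some active $i$.
\item[(b)] Let $\delta>0$. For all large $a$ and all $b\geq a$, some profile that is idle at $h$ on $[a,b+d)$ satisfies $V_a\leq v_h+e$ and $W_a\geq w_h-e$, where $e\geq0$ and $\E e\leq\delta$.
\item[(c)] Let $\delta>0$. For all large $a$, every profile that is idle at $h$ on $[a,a+d)$ satisfies
\[
\PP\big(g_h>2\eps,\ \reg(V_a\vee\ell_h,W_a)\leq g_h-\eps^2/8\big)\leq\delta .
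\]
\end{enumerate}
\end{proposition}

\begin{proof}
Call $(v,w)\in\cZ$ \emph{admissible} if $\reg(v,w)=0$, or if $v^i\leq\ell^i+\eps$ for some active $i$. The admissible points form a compact set, and it contains $(\ell\vee U(h),U(h))$. By the measurable selection theorem, choose an admissible point $(v_h,w_h)$ that minimizes $\reg$.

(a) Suppose that $g_h>2\eps$ and that the conclusion fails. Take an active $i$ with $v^i_h\leq\ell^i+\eps$ and apply Lemma \ref{Z}(2). The new point is admissible, because $\tilde v^i=v^i_h$. Its regret is at most $\alpha\eps+(1-\alpha)g_h<g_h$, a contradiction.

(b) Approximate $(v_h,w_h)$ by a finite-valued rational pair $(v',w')$ with $v'>v_h$ and $w'<w_h$. Approximate the level sets of this pair by $\cF_a$-events. Patch the corresponding waiting profiles and use \eqref{wait}.

(c) On $\{g_h>2\eps\}$, part (a) shows that all points of $\cZ$ near $(v_h,w_h)$ are admissible. Since $\cZ$ and $\reg$ are convex, $g_h$ is then the minimum of $\reg$ over all of $\cZ$. For any sequence of profiles as in (c) with $a\to\infty$, every limit point of $(V_a\vee\ell,W_a)$ lies in $\cZ$, a.s. So the event in (c) occurs only finitely often, and its probability tends to $0$. As the sequence is arbitrary, the convergence is uniform over profiles.
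\end{proof}

\subsection{Games with a hidden deadline}

We need finite-horizon profiles that are nearly optimal off the equilibrium path as well.

\begin{lemma}\label{fin}
Let $\hat U(t)\in[-1,1]^N$ be $\cF$-measurable and depend on $t$ only through $t|T$, and let $\delta>0$. There is a profile $\hat\beta$ with the following property for every start $(h,s)$ with $s<T$ and every active $i$. Start the play at $(s-d+1)\vee0$ from $h$, let the others follow $\hat\beta$, and suppose that $i$ does not stop before $s$. Then, given $\cF_s$, she gains at most $\delta$ by deviating from $\hat\beta^i$ at dates $\geq s$.
\end{lemma}

\begin{proof}
Fix $\delta'>0$. Let $\xi_T$ be finite-valued, $\cF_T$-measurable, and uniformly within $\delta'$ of the finite array $(\E_T\hat U(t))_t$. For $u=T-1,\dotsc,0$, let $\xi_u$ be a finite-valued $\cF_u$-measurable probability vector with full support on the range of $\xi_{u+1}$. Choose it within $\delta'$, in total variation, of the law of $\xi_{u+1}$ given $\cF_u$.

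Consider the finite game in which the players watch a Markov chain that moves from $\xi_u$ according to the vector $\xi_u$. They observe stops with delay $d$ and are paid according to $\xi_T$. This game has a sequential equilibrium \cite{KW}. For completely mixed profiles, Bayes' rule makes the unobserved stops of the other players independent, with the hazards given by their strategies. The same therefore holds for the limiting beliefs. These are the beliefs in the statement, so the property holds in the finite game with $\delta=0$.

Use these strategies in the original space, as functions of $(\xi_0,\dotsc,\xi_u)$. The beliefs of player $i$ are the same functions of the $\xi$'s in both models. By backward induction, her optimal value and her value under $\hat\beta^i$ differ between the two models by at most $2\delta'$ per date, plus $\delta'$ at date $T$. Take $\delta'$ small.
\end{proof}

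For each large integer $n$ we now build an auxiliary game. Put $\lambda=1/n$, $K=(N+3)n^2$ and $T_0=0$. \emph{Period} $k$ will be $[T_{k-1},T_k)$, for $1\leq k\leq K$.

Given $T_{k-1}$, let $H_k$ be the finite set of histories at $T_{k-1}$, and let $\delta_k=1/(nK|H_k|)$. Choose successively at least $1/\delta_k$ disjoint \emph{windows} $[a-d,b+d)$ after $T_{k-1}+d$, and let $T_k$ lie beyond them. By taking first $a$ and then $b$ large, we arrange that every window has the following properties for every $h\in H_k$.
\begin{enumerate}
\item[(W1)] Lemma \ref{mix} with $M=n$, and Proposition \ref{tail}(b),(c), hold with $\delta=\delta_k$.
\item[(W2)] We have $2^{-a}\leq1/n$, and $\E|\E_a\phi-\phi|\leq\delta_k$ for $\phi=g_h$ and $\phi=v^i_h$.
\item[(W3)] For each active $i$ there is a stopping time $\nu\in[a,b)$ with $\E(\ell^i_h-\E_ax^i_\nu)^+\leq\delta_k$.
\end{enumerate}
For (W3), truncate the first date $u\geq a$ at which $x^i_u\geq\E_u\ell^i_h-\delta_k/3$. This date is a.s.\ finite.

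Let $z^i_h=v^i_h-\eps_{m(h)}$. Define $\hat U_{K+1}=0$ and
\begin{equation}\label{aux}
\hat U_k(t)=\begin{cases}\lambda z_h+(1-\lambda)\hat U_{k+1}(t),&\text{if }t|T_k=t|T_{k-1}=h,\\ \hat U_{k+1}(t),&\text{if somebody stops in period }k.\end{cases}
\end{equation}
In words, each period without a stop ends the game with probability $\lambda$. We then say that the \emph{deadline falls} at the current history $h^*$, and the payoff is $z_{h^*}$.

Let $\hat\beta$ be given by Lemma \ref{fin} for $\hat U_1$, with $T=T_K$ and $\delta=(1-\lambda)^K/n$. For a start $(h,s)$ with $s$ in period $k$, let $\hat V_s(h)$ and $\hat W_s(h)$ be the values of $\hat\beta$ for the payoff $\hat U_{k+1}$. For the same play, with only the deadlines after period $k$, put
\[
R_s(h)=\E_s\big[g_{h^*}-\eps_{m(h^*)}\big],
\]
where the term is $0$ if no deadline falls.

If $s=0$ or $s\geq T_{k-1}+d$, then
\begin{equation}\label{sr}
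\reg\big(\hat V_s(h),\hat W_s(h)\big)\leq\frac5n+4\sum_{j\text{ active}}\ \sum_{s-d<u<s}\hat\beta^j_u\big(h|(u-d+1)\big).
\end{equation}
Indeed, on the plays in Lemma \ref{fin}, $\hat U_1$ is a fixed affine function of $\hat U_k$, with slope at least $(1-\lambda)^K$. Also $|\hat U_k-\hat U_{k+1}|\leq2\lambda$. Finally, the double sum bounds the probability of an unobserved stop.

For $h\in H_k$ and an active $j$, let $p^j_u$ be the probability, given $\omega$, that $j$ stops at $u$ in the play started at $T_{k-1}$ from $h$, if the others never stop. Since $\sum_up^j_u\leq1$, some window of period $k$ satisfies
\begin{equation}\label{quiet}
\E\sum_j\sum_{a-d\leq u<b+d}p^j_u\leq N\delta_k .
\end{equation}
Fix one and call it \emph{the window of $(k,h)$}. No other windows are used from now on.

We let $n\to\infty$, with the following conventions. The symbol $o(1)$ denotes a term dominated by a random variable that tends to $0$ in probability and is the same for all periods, histories, dates and players. \emph{With high probability} means outside a single event whose probability tends to $0$. Since $\sum_k|H_k|\delta_k=1/n$, the errors in (W1)--(W3) and the sums in \eqref{quiet} are $o(1)$, even when added over all $(k,h)$. All the values that we compare are uniformly bounded. Hence, by Doob's maximal inequality, a conditional expectation of an $o(1)$ term, at any date, is again $o(1)$.

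The next proposition transfers $\hat\beta$ to the original game.

\begin{proposition}\label{splice}
For each $k\leq(N+2)n^2$ there is a profile $\beta^k$ that agrees with $\hat\beta$ before $T_k$ and satisfies, for every start $(h,s)$ with $s$ in period $k$,
\[
V_s(h;\beta^k)\leq\hat V_s(h)+\eps_{m(h)}+o(1),\qquad W_s(h;\beta^k)\geq\hat W_s(h)-R_s(h)-o(1).
\]
Here $V$ and $W$ refer to the original payoff $U$.
\end{proposition}

\begin{proof}
For all $l>k$ and $h\in H_l$, make $\hat\beta$ idle at $h$ on the window $[a-d,b+d)$ of $(l,h)$, and call $(h,a)$ a \emph{checkpoint}. Let $\tilde\beta$ be the resulting profile. By \eqref{quiet}, the law of the outcome changes by $o(1)$ in total variation, also under any unilateral deviation.

Define two payoffs $U^+$ and $U^-$ as follows. Each time the play passes through a checkpoint $(h,a)$, that is, $t|a=h$, it ends with probability $\lambda$. In that case $U^+$ pays $v_h$ and $U^-$ pays $w_h$. If the play never ends in this way, $U^+$ pays $1$ and $U^-$ pays $0$.

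This ending rule differs from that of $\hat U_{k+1}$ only in periods that contain a stop. There are at most $N$ such periods, so the two rules give different results with probability at most $N\lambda$. The probability of never ending is at most $(1-\lambda)^{n^2-N}$. Moreover,
\[
v_h=z_h+\eps_{m(h)},\qquad w_h\geq z_h-(g_h-\eps_{m(h)}),
\]
and $m(h)$ decreases along a play. It is therefore enough to construct $\beta^k$ so that, up to $o(1)$, its values $V$ are at most those of $\tilde\beta$ for $U^+$, and its values $W$ are at least those of $\tilde\beta$ for $U^-$.

Start from $\tilde\beta$ and treat the periods $l=K,K-1,\dotsc,k+1$ in turn. At each checkpoint $(h,a)$ of period $l$, apply Lemma \ref{mix} to one copy of the profile in Proposition \ref{tail}(b) and $n-1$ copies of the current profile. All of them are idle at $h$ on $[a,b+d)$. Graft the result at $(h,a)$. Different $h\in H_l$ concern disjoint sets of plays, so these grafts do not interfere.

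We check the two comparisons by backward induction on $l$. Until the next checkpoint is reached, the current profile is $\tilde\beta$. If none is reached, the true payoff lies between $0$ and $1$. So the comparisons at later checkpoints give the comparisons for the current profile at $(h,a)$, with the endings of periods after $l$. The graft then mixes these values with $\E_av_h$ and $\E_aw_h$, with weights $1-\lambda$ and $\lambda$, exactly as $U^\pm$ do. The same argument gives the comparisons at the starts in period $k$. The total error at a date $s$ is at most $\E_s\Delta$, where $\Delta$ is the sum of the errors $e$ over all checkpoints. By (W1), $\E\Delta\leq2/n$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

It remains to show that $R$ is small. For $h\in H_k$, let $S_k(h)$ be the probability, given $\omega$, that nobody stops in period $k$ when the play under $\hat\beta$ is started at $T_{k-1}$ from $h$.

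\begin{proposition}\label{key}
Let $0\leq m\leq N$. With high probability, $g_hS_k(h)\leq2\eps_m$ for all $k\leq(N+2-m)n^2$ and all $h\in H_k$ with $m(h)=m$.
\end{proposition}

\begin{proof}
\textbf{Step 1: a consequence of the statement.}
Suppose that the statement holds for $m'$. Consider a start at a date $s$ in a period $k$ with $k+n^2\leq(N+2-m')n^2$. We claim that
\begin{equation}\label{low}
\E_s\big[g_{h^*}1_{\{m(h^*)=m'\}}\big]\leq2\eps_{m'}+o(1).
\end{equation}
Deadlines after period $k+n^2$ have total probability $o(1)$. Suppose that the deadline falls earlier, at $h'$. Let $l>k$ be the first period with $t|T_{l-1}=h'$. Then nobody stops in period $l$. For $m(h')=m'$, the events ``$l>k$ is the first period with $t|T_{l-1}=h'$'' are disjoint, because a play has at most one history with $m'$ active players. Given $\omega$, each of them contributes at most its probability times $g_{h'}S_l(h')$. This proves \eqref{low}.

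We now use induction on $m$. If $m=0$, then $g_h=0$. Let $m\geq1$ and write $\eps=\eps_m$. For the periods $k$ in the statement, \eqref{low} is available for all $m'<m$.

Fix $k$ and $h$, with window $[a-d,b+d)$. Let $Q\geq S_k(h)$ be the probability, given $\omega$, of no stop in $[T_{k-1},a-d)$. It suffices to show that, with high probability, $Q\leq\eps$ or $g_h\leq2\eps$. We work on the event $\{Q>\eps\}\in\cF_a$. There, \eqref{quiet} gives
\begin{equation}\label{haz}
\sum_{j\text{ active}}\ \sum_{a-d\leq u<b+d}\hat\beta^j_u(h)=o(1).
\end{equation}
By \eqref{sr}, the auxiliary regret is then $o(1)$ at $(h,a)$. It is also $o(1)$ at every start $(h_{iu},u+d)$ with $i$ active and $a\leq u<b$.

\textbf{Step 2: each active player can secure about $\ell^i_h$.}
By Proposition \ref{splice} and \eqref{low}, the regret of $\beta^k$ at $(h_{iu},u+d)$ is at most $\eta_m+o(1)$. With high probability this is at most $\eps$. So \eqref{worst} and Proposition \ref{splice} give
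\[
\hat W^i_{u+d}(h_{iu})\geq W^i_{u+d}(h_{iu};\gamma_{iu})-\eta_m-o(1).
\]
Let $i$ stop at the time $\nu$ of (W3). By \eqref{haz}, another player stops before $\nu+d$ with probability $o(1)$. Hence
\begin{equation}\label{sec}
\hat V^i_a(h)\geq\E_ax^i_\nu-\eta_m-o(1)\geq\ell^i_h-\eta_m-o(1).
\end{equation}

\textbf{Step 3: somebody stops with substantial probability.}
Let $\pi$ be the probability, given $\cF_a$, that the deadline falls at $h$ itself in the play started at $a$ from $h$. By (W2),
\[
\hat W^i_a(h)\leq z^i_h+2(1-\pi)+o(1).
\]
On $\{g_h>2\eps\}$, Proposition \ref{tail}(a) gives an active $i$ with $z^i_h<\ell^i_h-\eps/2$. For this player, \eqref{sec} yields $2(1-\pi)\geq\eps/2-\eta_m-o(1)$. By \eqref{eta}, with high probability $1-\pi\geq\eps/5$ on $\{Q>\eps,\ g_h>2\eps\}$.

\textbf{Step 4: a continuation with smaller regret.}
Make $\beta^k$ idle at $h$ on $[a,a+d)$. By \eqref{haz}, this changes its values at $(h,a)$ by $o(1)$. Proposition \ref{splice}, \eqref{sec}, \eqref{low} and (W2) show that the new profile satisfies
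\[
V_a\vee\ell_h\leq\hat V_a(h)+\eps+o(1),\qquad W_a\geq\hat V_a(h)-\pi(g_h-\eps)-\eta_m-o(1).
\]
For inactive players we used $\ell^i_h=0\leq\hat V^i_a(h)+\eps$. Thus, with high probability, on $\{Q>\eps,\ g_h>2\eps\}$,
\[
\reg(V_a\vee\ell_h,W_a)\leq g_h-(1-\pi)(g_h-\eps)+\eta_m+o(1)\leq g_h-\eps^2/8 .
\]
By Proposition \ref{tail}(c) and (W1), this inequality holds together with $g_h>2\eps$ with probability at most $\delta_k$. Summing over $k$ and $h$ gives at most $1/n$. So, with high probability, the event $\{Q>\eps,\ g_h>2\eps\}$ occurs for no pair $(k,h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
At the start $(\varnothing,0)$, the auxiliary regret is at most $5/n$ by \eqref{sr}. By Proposition \ref{key}, \eqref{low} holds there for all $m'\leq N$. Proposition \ref{splice} now bounds the regret of $\beta^1$ by
\[
\eps_N+2\sum_{m\leq N}\eps_m+o(1)\leq3\eps_N+\eta_N+o(1).
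\]
Taking expectations, we see that $\beta^1$ is a $4\eps_N$-equilibrium for large $n$.
\end{proof}

\section{Stopping games where information may run out}

This section shows that the hypothesis of Theorem \ref{t1} cannot be weakened when $d\geq2$.

\begin{theorem}\label{t2}
Let $N\geq2$ and $d\geq2$, and suppose that the filtration is not conditionally atomless. Then there are bounded payoffs $U$ and $\eps>0$ for which the game has no $\eps$-equilibrium.
\end{theorem}

We first give a deterministic game, and then place it on a part of $\Omega$ where nothing more is learned.

\subsection{Deterministic case}

There are two players. Player 1 groups the dates into the blocks $\{0,1\},\{2,3\},\dotsc$, and player 2 into the blocks $\{0\},\{1,2\},\{3,4\},\dotsc$. Even dates are \emph{early} for player 1 and \emph{late} for player 2. Odd dates are late for player 1 and early for player 2. A player who stops in her block $B$ is paid according to when the other player stops:
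\[
\begin{array}{l|ccc}
&\text{before }B&\text{in }B&\text{after }B\text{, or never}\\\hline
\text{early date}&20&21&-1\\
\text{late date}&20&22&-3
\end{array}
\]
There is one exception: for player 1 at date $0$, the entry $-1$ is replaced by $+1$. A player who never stops gets $20$ if the other stops, and $0$ otherwise.

If the first stop is at $s$, all second dates in $\{s+2,\dotsc,\infty\}$ give the same payoffs. So for $d\geq2$ the reactions are irrelevant. A strategy reduces to a \emph{plan}: the law of the date at which the player stops if she observes no stop.

\begin{proposition}\label{ex}
For $d\geq2$, this game has no $10^{-7}$-equilibrium.
\end{proposition}

\begin{proof}
Suppose that it has one. From each plan remove the dates, including $\infty$, that are worse than the supremum by more than $1/200$, and renormalize. The removed mass is at most $2\cdot10^{-5}$, and the payoffs range over an interval of length $25$. So every date that is now used is within $\eta=1/100$ of the supremum.

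Let $a$, $b$ and $c$ be the probabilities that the other player stops in $B$, at a finite date after $B$, and never. The \emph{gain} of a date in $B$ over never stopping is
\[
a-21b-c\ \text{ (early)},\qquad 2a-23b-3c\ \text{ (late)},\qquad a-19b+c\ \text{ (player 1, date $0$)}.
\]
A date that is used has gain at least $-\eta$. If a player uses $\infty$, all her gains are at most $\eta$.

Some finite date is used, since otherwise player 1 gains $1$ at date $0$. Let $s$ be the first one. Let $i$ be the player for whom $s$ is early, and let $j$ be the other. Player $i$ uses $s$, since otherwise $j$ uses it with gain at most $-3$. From now on $a,b,c$ refer to the plan of $j$ and the block $\{s,s+1\}$, so that $a+b+c=1$.

The gain of $i$ at $s$ is at most $1-20b$, so $b\leq(1+\eta)/20$. Moving to $s+1$ raises her gain by at least $1-5(b+c)$, so $b+c\geq(1-\eta)/5$. Hence $c-b>9\eta$. In her later blocks the gain is at most $\max\{b-c,\,2b-3c\}<-\eta$. So $i$ uses only $s$, $s+1$ and $\infty$, with probabilities $x$, $y$ and $z$, say.

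Since $c>0$, the gains of $j$ at $s$ and $s+1$ satisfy
\[
2x-23y-3z\leq\eta,\qquad y-z\leq\eta .
\]
Together with $x+y+z=1$, this gives $z\geq(2-26\eta)/30>5\eta$. The gain of $j$ at $s+2$ is $2y-3z\leq2\eta-z<-\eta$, and at later dates it is at most $-z$. Therefore $b=0$.

Since $z>0$, all gains of $i$ are at most $\eta$. This excludes $s=0$, where her gain would be $a+c=1$. So $s\geq1$ and $|a-c|\leq\eta$. Her gain at $s+1$ is $2a-3c<-\eta$, so $y=0$.

Now $j$ has gain $-z<-\eta$ at $s+1$. As $a>0$, she uses $s$, and so $2x-3z\geq-\eta$. Her gain at $s-1$ is then at least $x-z\geq(1-2\eta)/5>\eta$. This contradicts $c>0$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Let $s_0$ and $A_0$ violate Definition \ref{ca}. By exhaustion, there is a largest $\cF_{s_0}$-event $D\subset\{\PP_{s_0}(A_0)>0\}$ on which $A_0$ can be split as in that definition. Then $A=A_0\setminus D$ has positive probability. Every event $B\subset A$ satisfies $\PP_{s_0}(B)\in\{0,\PP_{s_0}(A)\}$ a.s., and hence $B=A\cap\{\PP_{s_0}(B)>0\}$ a.s. So every random variable agrees on $A$ with an $\cF_{s_0}$-measurable one.

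By martingale convergence, there are $s\geq s_0$ and $E\in\cF_s$ with $\PP(E)>0$ and $\PP(A\mid E)\geq1-10^{-9}$. Define the payoffs as follows.
\begin{itemize}
\item Each of players 1 and 2 gets $-4$ if she stops before $s$, and $0$ if only the other one of the two does so.
\item If neither stops before $s$, they get $1_E$ times the payoffs of the deterministic game at $(t_1-s,t_2-s)$.
\item Each further player gets $1$ if she stops at date $0$, and $0$ otherwise.
\end{itemize}

Consider an $\eps$-equilibrium. Each further player stops at $0$ with probability at least $1-\eps$. Each of players 1 and 2 stops before $s$ with probability at most $\eps$, because never stopping pays at least $0$. Up to an error $C\eps$, with $C$ depending only on $N$, we may therefore assume that the further players stop at $0$ and that players 1 and 2 wait until $s$.

The strategies of players 1 and 2 then reduce to adapted random plans. On $A$, these agree with $\cF_s$-measurable plans. By Proposition \ref{ex}, for each $\omega$ one of the two players has a date, possibly $\infty$, that gains more than $10^{-7}$ against the latter plans. This player and this date can be chosen $\cF_s$-measurably. Let each player make the corresponding deviation on the part of $E$ where she is chosen. The two expected gains add up to at least
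\[
10^{-7}\,\PP(E\cap A)-25\,\PP(E\setminus A)\geq5\cdot10^{-8}\,\PP(E).
\]
This is impossible for small $\eps$. \qed

\section{Comparison with the results in \cite{Z1} and \cite{SST}}

For $N=2$ and $d=1$, our strategies are the behavior form of the type A strategies of \cite{Z1}. In that case no condition on the filtration is needed, even on an infinite horizon. One fixes nearly optimal reactions as in \cite{Z1}, and applies \cite{SS} to the resulting Dynkin game. One more period of delay changes the answer. By Theorems \ref{t1} and \ref{t2}, for each fixed $N\geq2$ and $d\geq2$, all games satisfying \eqref{int} have $\eps$-equilibria for all $\eps>0$ \emph{if and only if} the filtration is conditionally atomless. For example, this is true in the binomial model, and false on every countable probability space.

If $U$ depends only on the first stopping date and on who stops at that date, the delay plays no role. Theorem \ref{t1} then reduces to \cite[Theorem 2.11]{SST}. In that setting the hypothesis on the filtration is known to be unnecessary for two and three players \cite{SS,SST}. Once the play continues after a stop that is observed late, the same hypothesis becomes the exact condition for existence.

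Our equilibria are Nash equilibria, and we make no claim of subgame perfection. We also do not treat delays that differ from player to player.

\end{document}
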